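# Bilevel Learning for Graph Total Variation Denoising at a Cost Independent of the Image Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel Monte Carlo methods for bilevel learning save lower-level iterations, but each iteration still processes a whole image. We ask what learning costs when pixels are sampled as well. We study total variation denoising on arbitrary weighted graphs, with intensities in $[0,1]$, regularization weights bounded by some $\lambda\ge1$, and a bounded pixelwise Lipschitz loss. Cost is the number of queries for a random pixel or a random neighbour. We show that the upper-level objective can be evaluated to accuracy $\varepsilon$ with
$$\exp\big(O(\sqrt{\lambda/\varepsilon}\,\log^{9/2}(\lambda/\varepsilon))\big)$$
queries, whatever the size and degree of the graph. The same bound holds for global minimization over a fixed number of bounded hyperparameters, if the weights are Lipschitz in them. Conversely, for small $\varepsilon$, every algorithm with a size-independent budget needs $\exp(\Omega(\sqrt{\lambda/\varepsilon}))$ queries, even for one hyperparameter, the squared loss and 4-regular multigraphs. By comparison, local evaluation of an accelerated first-order solver gives an exponent of order $\lambda/\varepsilon$ on bounded-degree graphs. The upper bound rests on a new lower-level solver that tunes a smoothing width on every edge. It reaches mean absolute error $\varepsilon$ with $\widetilde O(\sqrt{\lambda/\varepsilon})$ Laplacian systems.

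**Keywords:** bilevel learning; nonlocal total variation; Monte Carlo methods; query complexity.

## 1 Introduction

Bilevel learning selects the parameters of a variational reconstruction method by minimizing its average error on training data [16]. Chada, Salehi, Staudigl and Weissmann [5] showed how much of the resulting solver work multilevel Monte Carlo (MLMC) can remove. With a linearly convergent solver, and for fixed smoothing parameter and number of hyperparameters, their gradient estimator reaches accuracy $\varepsilon$ in $O(\varepsilon^{-2})$ lower-level iterations.

The unit in this count is one iteration, whose price grows with the image. Yet the training loss is an average over pixels as well as images, and Monte Carlo methods are normally indifferent to the number of terms in an average. This suggests sampling a few pixels and computing the reconstruction only there. We determine what this costs, up to logarithmic factors in the exponent, for nonlocal total variation (TV) denoising [13].

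### 1.1 Mathematical formulation

A training sample $Z$ consists of a finite pixel set $V$, a positive probability vector $\nu$ on $V$, a Markov matrix $P$ with $\nu_vP_{vw}=\nu_wP_{wv}$, a ground truth $X\in[0,1]^V$ and an observation $D\in[0,1]^V$. Every weighted graph without isolated vertices yields such a pair $(\nu,P)$ by degree normalization.

A hyperparameter $y\in\mathcal Y\subseteq\mathbb R^d$ determines symmetric weights $\alpha_y(v,w)\in[0,\lambda]$. The reconstruction is
$$
h(y,Z)=\operatorname*{argmin}_{x\in\mathbb R^V}\ \frac12\sum_v\nu_v(x_v-D_v)^2+\sum_{\{v,w\}}\nu_vP_{vw}\,\alpha_y(v,w)\,|x_v-x_w|, \tag{LLP}
$$
where the second sum runs over unordered pairs of distinct pixels. For a loss $\varphi$, the upper-level objective is
$$
\Psi(y)=\mathbb E\sum_v\nu_v\,\varphi\big(h_v(y,Z),X_v\big). \tag{ULP}
$$

An algorithm sees the data through *queries* of two kinds:

- draw a pixel from $\nu$, in a new training sample or in an earlier one;
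- draw a neighbour $w\sim P_{v\cdot}$ of a pixel $v$ already seen.

The answer gives the name of the pixel and its values of $X$ and $D$. The weights $\alpha_y$ can be evaluated on pixels already seen. We seek query bounds that hold for all $V$, $\nu$ and $P$.

### 1.2 Solution strategy

After $k$ steps of a first-order solver, the value at a pixel depends only on a ball of radius $O(k)$. Accelerated solvers guarantee a root-mean-square error $O(\lambda/k)$ [2, 7]. On a two-dimensional grid, reading this ball has polynomial cost. On a nonlocal graph of degree $\Delta$, it can cost $\Delta^{\Theta(\lambda/\varepsilon)}$. This leads to the following question.

> *How many pixels must be inspected to evaluate or minimize (ULP) on an arbitrary graph? Can some sampling hierarchy make this number polynomial in $1/\varepsilon$?*

Our method is built from Laplacian systems. Such a system transports information over long distances, yet one entry of its solution can be estimated by polynomially many random walks. A solver made of $S$ systems can therefore be evaluated at one pixel with $\operatorname{poly}(\lambda/\varepsilon)^S$ queries. The task is to make $S$ small.

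**Adaptive smoothing.** A uniform smoothing of $|t|$ on $[-1,1]$ with error $\delta$ needs curvature about $1/\delta$ near zero and can afford only about $\delta$ far from zero. Its condition number is of order $\delta^{-2}$. However, the first requirement matters on edges where the solution is flat, and the second on edges where it jumps. We give every edge its own width, so that the condition number is only $O(\delta^{-1})$ in a weighted Laplacian norm. We then prove that doubling and halving the widths achieves error $O(\delta)$ within $O(\log(1/\delta))$ rounds.

**Main results.** Assume a bounded Lipschitz loss and $\lambda\ge1$.

1. The solver reaches expected $L^1(\nu)$ error $\varepsilon$ with $O(\sqrt{\lambda/\varepsilon}\log^{7/2}(\lambda/\varepsilon))$ Laplacian systems, on every graph (Theorem 3.3).
2. Evaluating $\Psi$ takes $\exp(\widetilde O(\sqrt{\lambda/\varepsilon}))$ queries. So does global minimization over $[0,1]^d$, for fixed $d$ and Lipschitz weights (Theorem 4.2).
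3. For small $\varepsilon$, both tasks need $\exp(\Omega(\sqrt{\lambda/\varepsilon}))$ queries on sufficiently large worst-case graphs (Theorem 4.3). Hence no estimator in this model, multilevel or otherwise, has a size-independent polynomial cost.

| Method | Graphs | Logarithm of the query count |
|---|---|---|
| Accelerated first-order solver, evaluated locally | degree $\Delta$, adjacency lists | $O((\lambda/\varepsilon)\log\Delta)$ |
| Theorem 4.2 | arbitrary | $\widetilde O(\sqrt{\lambda/\varepsilon})$ |
| Lower bound, Theorem 4.3 | degree 4, adjacency lists | $\Omega(\sqrt{\lambda/\varepsilon})$ |

*Table 1: Size-independent cost of evaluating the upper-level objective.*

### 1.3 Related work

Bilevel learning of nonlocal denoising models is studied in [10], and exact pointwise formulas for graph TV denoising appear in [8]. Multilevel estimators have polynomial cost for nested expectations of fixed depth [22] and for fixed-point equations with a fixed contraction factor [3]. For (LLP), the depth of the usual solvers grows with the accuracy, so these bounds do not apply.

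Evaluating a global algorithm locally goes back to Parnas and Ron [21] and Nguyen and Onak [20]. The closest complexity results concern the size of a maximum matching, up to an error $\varepsilon n$ in graphs with $n$ vertices and degree $\Delta$. Yoshida, Yamamoto and Ito [24] use $\Delta^{O(1/\varepsilon^2)}(1/\varepsilon)^{O(1/\varepsilon)}$ queries. Behnezhad, Roghani and Rubinstein [4] prove a lower bound $\Delta^{\Omega(1/\varepsilon)}$ when $\Delta$ is large compared with $1/\varepsilon$. Our lower bound borrows their idea of diverting random walks through a few decoy edges. We know of no earlier bound of the form $\exp(o(1/\varepsilon))$ on general graphs of fixed degree, for either TV denoising or bipartite matching.

Christiano et al. [9] computed cuts and flows by repeated Laplacian solves, and Lee, Rao and Srivastava [17] added acceleration. On $m$ unit-capacity edges, the bound of [17] gives additive error $\delta m$ in about $\delta^{-1/2}$ solves if the optimal value is itself $O(\delta m)$, and about $\delta^{-1}$ in general. Theorem 3.2 removes this restriction. At $\delta=m^{-2/3}$, it matches the $m^{1/3+o(1)}$ iterations that Kathuria, Liu and Sidford [15] obtained, improving on Mądry [18], with nonlinear subproblems. Our application needs every subproblem to be linear.

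The width update resembles lagged diffusivity [23] and multiplicative reweighting in boosting [12]. Its analysis uses the primal–dual orthogonality familiar from interior point methods. We also use Nesterov's method [19], bisection of TV problems into cuts [6, 14], and random-walk solvers for linear systems [1, 11].

### 1.4 Organization of the paper

Section 2 defines the solver, and Section 3 proves its convergence with inexact linear algebra. Section 4 contains both query bounds. Section 5 gives two extensions. Two auxiliary lemmas are proved in the appendix.

## 2 A lower-level solver with adaptive smoothing

### 2.1 Standing assumptions and notation

**Assumption 1 (Bounded weights and Lipschitz loss).** We have $0\le\alpha_y\le\lambda$ with $\lambda\ge1$. The loss $\varphi:[0,1]^2\to[0,1]$ is 1-Lipschitz in its first argument.

**Assumption 2 (Lipschitz weights).** We have $|\alpha_y(v,w)-\alpha_{y'}(v,w)|\le\lambda\|y-y'\|_\infty$.

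Assumption 1 holds throughout. Assumption 2 is needed only for optimization over $y$. On $\mathbb R^V$, the symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the measure $\nu$. Implied constants are absolute, and $\delta_0>0$ is a sufficiently small absolute constant.

Write $h(\alpha,D)$ for the solution of (LLP) with weights $\alpha$ and arbitrary data $D\in\mathbb R^V$. For antisymmetric $p$, set $(\operatorname{div}_\alpha p)_v=\sum_wP_{vw}\alpha_{vw}p_{vw}$. Reversibility gives
$$\langle\operatorname{div}_\alpha p,u\rangle=\sum_{\{v,w\}}\nu_vP_{vw}\alpha_{vw}\,p_{vw}(u_v-u_w).$$
Let $\operatorname{Sign}$ be the subdifferential of $|\cdot|$. Then $z=h(\alpha,D)$ if and only if there is an antisymmetric *certificate* $p$ with
$$
z=D-\operatorname{div}_\alpha p,\qquad p_{vw}\in\operatorname{Sign}(z_v-z_w). \tag{2.1}
$$
If $D\in[0,1]^V$, then $h(\alpha,D)\in[0,1]^V$, because clipping does not increase the objective.

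**Lemma 2.1 (Stability).** $\|h(\alpha,D)-h(\alpha',D')\|_1\le\|D-D'\|_1+\max_{v,w}|\alpha_{vw}-\alpha'_{vw}|$.

This standard estimate is proved in Appendix A.1. Under Assumption 2, it shows that $\Psi$ is $\lambda$-Lipschitz for $\|\cdot\|_\infty$.

### 2.2 Cut problems and their smoothing

The basic subproblem has symmetric weights $a_{vw}\in[0,1]$ and coefficients $b_v\in[-1,1]$:
$$
\min_{u\in[0,1]^V}J(u),\qquad J(u)=\sum_{\{v,w\}}\nu_vP_{vw}a_{vw}|u_v-u_w|+\langle b,u\rangle. \tag{2.2}
$$
Add two terminals $\mathbf 0$ and $\mathbf 1$, at which $u$ is fixed to $0$ and $1$. Define edge masses
$$m_{\{v,w\}}=\nu_vP_{vw}a_{vw},\qquad m_{\{v,\mathbf 0\}}=\nu_v\frac{1+b_v}2,\qquad m_{\{v,\mathbf 1\}}=\nu_v\frac{1-b_v}2 .$$
Their sum is at most $3/2$. Orient each edge $e$, and let $\partial_eu$ be the difference of $u$ across it. On $[0,1]^V$, the function $J$ differs from $\sum_em_e|\partial_eu|$ by a constant. Moreover,
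$$
\sum_em_e|\partial_eu-\partial_eu'|\le2\|u-u'\|_1. \tag{2.3}
$$

Fix $c=1/24$ and $\delta\in(0,\delta_0]$. For a *width* $\sigma\in[\delta,1]$, put $\rho=\delta/\sigma\in[\delta,1]$ and
$$
f_\sigma(s)=\max\Big\{1-\frac{s}{c\sigma},\ \ \rho\Big(1-\frac s{2\sigma}\Big),\ \ c\rho(1-s)\Big\},\qquad s\ge0 .
$$
Let $\psi_\sigma$ be the even function with $\psi_\sigma(0)=0$ and $\psi'_\sigma(s)=1-f_\sigma(s)$ for $s\ge0$. It is a Huber-type smoothing of the absolute value.

**Lemma 2.2 (Properties of the smoothing).**

1. The function $\psi_\sigma'$ is continuous and piecewise linear, with slopes in $[c\delta/\sigma,\,1/(c\sigma)]$.
2. For $s\in[0,1]$, we have $0\le f_\sigma(s)\le1$ and $sf_\sigma(s)\le\delta/2+c\,(\sigma f_\sigma(s)+\rho s)$.
3. If $0\le s\le\sigma$, then $f_\sigma(s)\ge\rho/2$.

*Proof.* We have $f_\sigma(0)=1$. The three branches have slopes $-1/(c\sigma)$, $-\rho/(2\sigma)$ and $-c\delta/\sigma$, which gives part 1. The third branch is nonnegative on $[0,1]$, so $0\le f_\sigma\le1$ there.

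If the first branch is active at $s\in[0,1]$, then $s\le c\sigma$. If the second is active, then $sf_\sigma(s)\le\rho\sigma/2=\delta/2$. If the third is active, then $f_\sigma(s)\le c\rho$. This proves part 2. The second branch gives part 3. ∎

For a vector of widths $\sigma=(\sigma_e)$, define
$$E_\sigma(u)=\sum_em_e\,\psi_{\sigma_e}(\partial_eu),\qquad \|z\|_H^2=z^\top Hz=\sum_e\frac{m_e}{\sigma_e}(\partial_ez-\partial_e0)^2 .$$
Thus $H$ is a weighted graph Laplacian with both terminals held at zero. The terminal edges at $v$ have total mass $\nu_v$, so
$$
\|z\|_2^2\le\|z\|_H^2\le\frac3\delta\|z\|_2^2. \tag{2.4}
$$
By Lemma 2.2, $E_\sigma$ is $c\delta$-strongly convex and $1/c$-smooth for $\|\cdot\|_H$, *whatever the widths are*. Its minimizer over $\mathbb R^V$ lies in $[0,1]^V$, again by clipping. Its gradient for this norm is
$$\mathcal G(u)=H^{-1}\nabla E_\sigma(u),$$
and computing it takes one Laplacian solve.

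### 2.3 The algorithm

Put $\mu=c\delta$ and $q=c\sqrt\delta$. Given an approximation $\widetilde{\mathcal G}$ of $\mathcal G$, one accelerated step updates a pair $(u,\bar u)$ by
$$
\xi=\frac{u+q\bar u}{1+q},\qquad u\leftarrow\xi-c\,\widetilde{\mathcal G}(\xi),\qquad \bar u\leftarrow(1-q)\bar u+q\xi-\frac q\mu\widetilde{\mathcal G}(\xi). \tag{2.5}
$$
Set $T=\lceil480\,\delta^{-1/2}\log(1/\delta)\rceil$ and $K=\lceil\log_{4/3}(1/\delta)\rceil$.

**Algorithm 1 (Cut solver).** Start with $\sigma^0_e=1$ on every edge. For $k=0,\dots,K$:

1. Apply $T$ steps of (2.5) to $E_{\sigma^k}$, starting from $u=\bar u=0$. Clip the final $u$ to $[0,1]^V$ and call it $\tilde u^k$.
2. On every edge, set
$$\sigma_e^{k+1}=\begin{cases}\min\{2\sigma^k_e,1\},&|\partial_e\tilde u^k|>\sigma_e^k,\\ \max\{\sigma_e^k/2,\delta\},&\text{otherwise.}\end{cases}$$

Return $\tilde u^K$.

The reconstruction is then built one binary digit at a time. We use the convention $\operatorname{sgn}0=0$.

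**Algorithm 2 (Lower-level solver).** Given $\varepsilon$, set $L=\lceil\log_2(2/\varepsilon)\rceil$, $\delta=\min\{\delta_0,\varepsilon/(112\lambda L)\}$ and $x^0=0$. For $j=0,\dots,L-1$:

1. Define
$$\alpha^j_{vw}=\alpha_{vw}\mathbf 1\{x^j_v=x^j_w\},\qquad D^j_v=D_v-\sum_wP_{vw}\alpha_{vw}\operatorname{sgn}(x_v^j-x_w^j).$$
2. Put $a=\alpha^j/(2\lambda)$ and $b=(x^j+2^{-j-1}-D^j)/(2\lambda)$. Run Algorithm 1 with $a$ and an approximation $\tilde b$ of $b$, obtaining $\tilde u$.
3. Draw one $\vartheta$ uniformly from $[0,1]$. Set $\chi^j=\mathbf 1\{\tilde u>\vartheta\}$ and $x^{j+1}=x^j+2^{-j-1}\chi^j$.

Return $\widehat h=x^L$.

Since $|b_v|\le(1+\lambda)/(2\lambda)\le1$, step 2 produces a problem of the form (2.2).

## 3 Convergence under controlled errors

The following condition holds trivially for exact computations. Section 4 verifies it for Monte Carlo estimates.

**Assumption 3 (Controlled errors).** Conditionally on all earlier computations, $\tilde b\in[-1,1]^V$ and
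$$\mathbb E\|\tilde b-b\|_1\le\delta,\qquad \big(\mathbb E\|\widetilde{\mathcal G}(\xi)-\mathcal G(\xi)\|_2^2\big)^{1/2}\le\delta^5(1+\|\xi\|_2).$$

### 3.1 Analysis of the width update

Let $u^k$ be the exact minimizer of $E_{\sigma^k}$, for the widths that the algorithm actually produces.

**Lemma 3.1 (Inner accuracy).** Under Assumption 3, $\mathbb E\|\tilde u^k-u^k\|_1\le\delta^3$.

The proof is in Appendix A.2. The next theorem is the main step of the upper bound.

**Theorem 3.2 (Convergence of the cut solver).** Under Assumption 3, Algorithm 1 uses $O(\delta^{-1/2}\log^2(1/\delta))$ evaluations of $\widetilde{\mathcal G}$ and satisfies
$$\mathbb E\,J(\tilde u^K)-\min J\le5\delta .$$

*Proof.* The count is $(K+1)T$. For functions on edges, write $[s,f]=\sum_em_es_ef_e$. Define
$$s^k_e=|\partial_eu^k|,\qquad f^k_e=f_{\sigma^k_e}(s^k_e),\qquad \rho_e^k=\delta/\sigma_e^k,\qquad G_k=[s^k,f^k].$$
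Both $s^k$ and $f^k$ take values in $[0,1]$.

*Step 1: $G_k$ is a duality gap.* Let $p_e=\psi'_{\sigma_e^k}(\partial_eu^k)$. Then $|p_e|=1-f_e^k$ and $p_e\,\partial_eu^k=s^k_e(1-f^k_e)$. Optimality of $u^k$ gives $[p,\partial u]=[p,\partial u^k]$ for every $u$. Hence, for $u\in[0,1]^V$,
$$
0\le[\,|\partial u|,f^k]\le[\,|\partial u|,1]-[p,\partial u]=J(u)-J(u^k)+G_k .
$$
Taking a minimizer of $J$ shows that $J(u^k)-\min J\le G_k$. Taking $u=u^j$ and adding the same inequality with $j$ and $k$ exchanged gives
$$
[s^j,f^k]+[s^k,f^j]\le G_j+G_k. \tag{3.1}
$$

*Step 2: the widths are controlled by earlier solutions.* Let $\tilde s^k=|\partial\tilde u^k|$. On every edge,
$$\sigma^{k+1}\le\tfrac12\sigma^k+3\tilde s^k+\delta,\qquad \rho^{k+1}\le\tfrac12\rho^k+3f_{\sigma^k}(\tilde s^k)+\delta .$$
Indeed, if $\tilde s^k>\sigma^k$, then $\sigma^{k+1}\le2\sigma^k\le2\tilde s^k$ and $\rho^{k+1}=\max\{\rho^k/2,\delta\}$. Otherwise $\sigma^{k+1}=\max\{\sigma^k/2,\delta\}$, and Lemma 2.2(3) gives $\rho^{k+1}\le2\rho^k\le\rho^k/2+3f_{\sigma^k}(\tilde s^k)$.

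Each $f_\sigma$ is $24/\delta$-Lipschitz. Put $r^k=\delta+(72/\delta)|\tilde s^k-s^k|$. Unrolling the two recursions yields
$$
\sigma^k\le2^{-k}+\sum_{j<k}2^{j+1-k}(3s^j+r^j),\qquad \rho^k\le2^{-k}+\sum_{j<k}2^{j+1-k}(3f^j+r^j). \tag{3.2}
$$
By (2.3) and Lemma 3.1, the expectation of $[r^j,1]$ is at most $\frac32\delta+144\delta^2\le2\delta$.

*Step 3: the gap decays.* Lemma 2.2(2) gives
$$G_k\le\tfrac34\delta+c\big([\sigma^k,f^k]+[\rho^k,s^k]\big).$$
Insert (3.2), apply (3.1), and use $\sum_{j<k}2^{j+1-k}\le2$. For $g_k=\mathbb EG_k$, we obtain
$$g_k\le\tfrac34\delta+\tfrac1{24}\Big(3\cdot2^{-k}+8\delta+6g_k+3\sum_{j<k}2^{j+1-k}g_j\Big).$$
Moving the term in $g_k$ to the left gives
$$g_k\le2\delta+\tfrac16\,2^{-k}+\tfrac16\sum_{j<k}2^{j+1-k}g_j .$$
Since $\sum_{j<k}2^{j+1-k}(3/4)^j\le4(3/4)^k$, induction yields $g_k\le3\delta+(3/4)^k$. Thus $g_K\le4\delta$. Replacing $u^K$ by $\tilde u^K$ adds at most $2\delta^3$ in expectation. ∎

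### 3.2 From cuts to the reconstruction

**Theorem 3.3 (Accuracy of the lower-level solver).** Let Assumptions 1 and 3 hold, and let $\varepsilon\in(0,1/2]$. Algorithm 2 satisfies $\mathbb E\|\widehat h-h(\alpha,D)\|_1\le\varepsilon$. It evaluates $\widetilde{\mathcal G}$ at most
$$O\big(\sqrt{\lambda/\varepsilon}\,\log^{7/2}(\lambda/\varepsilon)\big)$$
times.

*Proof.* The count is $L(K+1)T$, which has the stated order.

Let $J_j$ be the cut objective at stage $j$ with the exact $b$. Put $\Gamma_j=2\lambda(J_j(\chi^j)-\min J_j)$. Averaging $J_j(\chi^j)$ over $\vartheta$ gives $J_j(\tilde u)$. Replacing $b$ by $\tilde b$ changes the objective by at most $\|\tilde b-b\|_1$ everywhere. Theorem 3.2 therefore gives
$$\mathbb E\Gamma_j\le2\lambda(5\delta+2\delta)=14\lambda\delta.$$

Let $z^j=h(\alpha^j,D^j)$, with certificate $p$, and let $t=x^j+2^{-j-1}$. By (2.1),
$$2\lambda J_j(u)=\sum_{\{v,w\}}\nu_vP_{vw}\alpha^j_{vw}\big(|u_v-u_w|-p_{vw}(u_v-u_w)\big)+\langle t-z^j,u\rangle .$$
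The vector $u^*=\mathbf 1\{z^j>t\}$ minimizes the second term. It also makes the nonnegative first term vanish, because $t_v=t_w$ whenever $\alpha^j_{vw}>0$. Hence $\Gamma_j=\Gamma_j'+\Gamma_j''$, where
$$\Gamma'_j=\sum_{\{v,w\}:\,\chi^j_v\ne\chi^j_w}\nu_vP_{vw}\alpha_{vw}^j\,|\chi^j_v-\chi^j_w-p_{vw}|,\qquad \Gamma''_j=\sum_{v:\,\chi_v^j\ne u^*_v}\nu_v|z_v^j-t_v| .$$

Let $p'$ equal $p$ on pairs separated by $\chi^j$ and zero elsewhere. By (2.1),
$$z^j=h(\alpha^{j+1},\,D^j-\operatorname{div}_{\alpha^j}p').$$
The data $D^{j+1}$ have the same form, with $\chi^j_v-\chi^j_w$ in place of $p'_{vw}$. The two data vectors differ by at most $2\Gamma'_j$ in $L^1(\nu)$. Lemma 2.1 gives $\|z^{j+1}-z^j\|_1\le2\Gamma_j'$.

Finally, let
$$e_j=\sum_v\nu_v\operatorname{dist}\big(z_v^j,[x^j_v,x^j_v+2^{-j}]\big),$$
so that $e_0=0$. If $\chi^j_v=u^*_v$, halving the interval leaves its distance to $z^j_v$ unchanged. Otherwise the new distance is $|z_v^j-t_v|$. Thus $e_{j+1}\le e_j+\Gamma_j''+2\Gamma'_j$. Since $z^0=h(\alpha,D)$,
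$$\|x^L-z^0\|_1\le2^{-L}+e_L+\|z^L-z^0\|_1\le2^{-L}+4\sum_{j<L}\Gamma_j .$$
The expectation is at most $\varepsilon/2+56\lambda L\delta\le\varepsilon$. ∎

## 4 Query accounting and complexity analysis

### 4.1 Laplacian solves by random walks

Let the *record* of a pixel contain its data and its entries of all vectors computed so far. The quantities $a_{vw}$ and $\sigma_e$ are functions of the records at the endpoints of an edge, so nothing needs to be stored on edges.

**Lemma 4.1 (Monte Carlo implementation).** Assumption 3 can be met so that each entry of $\tilde b$ or $\widetilde{\mathcal G}(\xi)$ uses at most $\delta^{-20}$ neighbour queries. The entry depends only on fresh randomness and on the earlier records of its own pixel and of the pixels returned.

*Proof.* For $\tilde b$, replace the sum in $D^j_v$ by an average over $\lceil\delta^{-2}\rceil$ random neighbours. The result lies in $[-1,1]$, is unbiased, and has standard deviation at most $\delta$.

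For the gradient, put
$$M=I-\tfrac\delta2\operatorname{diag}(\nu)^{-1}H,\qquad \bar\rho_v=\tfrac{1+b_v}2\rho_{\{v,\mathbf 0\}}+\tfrac{1-b_v}2\rho_{\{v,\mathbf 1\}}\in[\delta,1].$$
Here $b$ denotes the coefficients given to Algorithm 1. The matrix $M$ is the transition matrix of the following killed walk at $v$.

- With probability $1/2$, query a neighbour $w$. If $w\ne v$, move there with probability $a_{vw}\rho_{\{v,w\}}$.
- With probability $1/2$, kill the walk with probability $\bar\rho_v$.
- In all remaining cases, stay at $v$.

Thus $M$ has nonnegative entries and row sums at most $1-\delta/2$, and it is self-adjoint on $L^2(\nu)$. Hence $\|M\|_{2\to2}\le1-\delta/2$ and $\nu M^t\le\nu$. With $r=\operatorname{diag}(\nu)^{-1}\nabla E_\sigma(\xi)$,
$$\mathcal G(\xi)=\frac\delta2\sum_{t\ge0}M^tr .$$

One neighbour $w$ gives the following unbiased estimate of $r_v$, where each $\psi'$ uses the width of its edge:
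$$\hat r_v=a_{vw}\psi'(\xi_v-\xi_w)+\tfrac{1+b_v}2\psi'(\xi_v)+\tfrac{1-b_v}2\psi'(\xi_v-1).$$
The first term is zero if $w=v$. Since $|\psi'(t)|\le24|t|/\delta$, we have $(\mathbb E\|\hat r\|_2^2)^{1/2}\le72(1+\|\xi\|_2)/\delta$.

Let $N=\lceil\delta^{-2}\rceil$. A trial draws $t$ uniformly from $\{0,\dots,N-1\}$ and walks $t$ steps. It returns $\delta N/2$ times $\hat r$ at the endpoint, or zero if the walk was killed. Its mean is the series truncated at $N$. Since $\nu M^t\le\nu$, its root mean square from a $\nu$-distributed start is at most $36N(1+\|\xi\|_2)$.

The average of $\lceil\delta^{-16}\rceil$ trials therefore has root-mean-square error at most
$$\big(72\,\delta^{-1}e^{-1/(2\delta)}+72\,\delta^6\big)(1+\|\xi\|_2)\le\delta^5(1+\|\xi\|_2).$$
It uses at most $N\lceil\delta^{-16}\rceil\le\delta^{-20}$ queries. ∎

### 4.2 Evaluation and learning

**Theorem 4.2 (Size-independent complexity).** Let Assumption 1 hold and let $\varepsilon\in(0,1/2]$. There is an absolute constant $C$ such that the following statements hold with
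$$\mathcal Q=\exp\big(C\sqrt{\lambda/\varepsilon}\,\log^{9/2}(\lambda/\varepsilon)\big).$$

1. For each $y$ and $Z$, there is a random $\widehat h\in[0,1]^V$ with $\mathbb E\|\widehat h-h(y,Z)\|_1\le\varepsilon$, any entry of which can be computed with at most $\mathcal Q$ queries.
2. For each $y$, at most $\mathcal Q$ queries suffice to estimate $\Psi(y)$ within $\varepsilon$, with probability at least $2/3$.
3. If Assumption 2 holds on $\mathcal Y=[0,1]^d$, at most $(C\lambda/\varepsilon)^d\mathcal Q$ queries suffice to find $\hat y$ with $\Psi(\hat y)\le\min\Psi+\varepsilon$, with probability at least $2/3$.

*Proof.* Consider Algorithm 2 run on the whole graph with the estimates of Lemma 4.1. Call each computation of $\tilde b$ or $\widetilde{\mathcal G}$ a round, and give each pixel independent randomness in each round. The rounding variables $\vartheta$ are drawn once and shared. There are $S=L(1+(K+1)T)$ rounds, and all other operations act on single records. Theorem 3.3 applies.

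To obtain one entry, compute records recursively when they are needed and store them for reuse. This reveals part of the same random experiment, so the output has the same law. With $B=\delta^{-20}$, the number $Q_s$ of queries needed for one record after round $s$ satisfies
$$Q_0=0,\qquad Q_{s+1}\le B+(B+1)Q_s .$$
Hence $Q_S\le(B+1)^S$, which proves part 1.

For a new training sample and a pixel $v\sim\nu$, the variable $\varphi(\widehat h_v,X_v)$ lies in $[0,1]$. Its mean differs from $\Psi(y)$ by at most the solver accuracy. Use accuracy $\varepsilon/8$ and average $O(\varepsilon^{-2})$ independent copies. Hoeffding's inequality gives part 2.

For part 3, cover $[0,1]^d$ within $\|\cdot\|_\infty$-distance $\varepsilon/(4\lambda)$ by at most $(3\lambda/\varepsilon)^d$ points. With $O(d\varepsilon^{-2}\log(\lambda/\varepsilon))$ copies per point, all estimates are within $\varepsilon/4$ with probability at least $2/3$. Since $\Psi$ is $\lambda$-Lipschitz, the point with the smallest estimate is then $\varepsilon$-optimal. ∎

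### 4.3 Sharpness

On a 4-regular multigraph, $\nu$ is uniform and $P$ is the simple random walk.

**Theorem 4.3 (Lower bound).** Let $\lambda\ge1$ and $0<\varepsilon\le10^{-5}$. Take $\mathcal Y=[0,1]$, $\alpha_y\equiv\lambda y$ and $\varphi(x,X)=\frac12(x-X)^2$. Fix one of two tasks: estimating $\Psi(1)$ within $\varepsilon$, or finding an $\varepsilon$-minimizer of $\Psi$.

Suppose that a randomized algorithm makes at most $Q$ queries and solves this task with probability at least $2/3$ whenever the training distribution is uniform on two images on 4-regular multigraphs. Then
$$Q\ge\tfrac14\exp\big(c_0\sqrt{\lambda/\varepsilon}\big)$$
for an absolute constant $c_0>0$. This remains true if a query may specify which of the four edges at a pixel to follow.

*Proof.* Let $R$ be the largest multiple of 4 with $R\le\lambda/(300\varepsilon)$, and put
$$\beta=\frac{\lambda}{2R}\in[150\varepsilon,300\varepsilon],\qquad\theta=\frac1{2000R}.$$
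Then $R\ge8$ and $\beta\le1/250$. We construct two random instances, indexed by $\omega\in\{0,1\}$.

*Step 1: the instances.* Take layers $\pm1,\dots,\pm2R$, each with $n$ pixels, and assign pixel names uniformly at random. Every pixel has two inward and two outward ports, listed in a uniformly random order. Form edges by independent uniform matchings:

- outward ports of layer $\pm k$ are matched to inward ports of layer $\pm(k+1)$;
- outward ports of each extreme layer are matched among themselves;
- if $\omega=1$, inward ports of layer $1$ are matched to those of layer $-1$;
- if $\omega=0$, inward ports of each of these two layers are matched among themselves.

Next, mark every edge independently with probability $\theta$, and rematch all ports of marked edges uniformly. On layers with $|k|\le R$, set $D=X=\frac12$. On layers with $\pm k>R$, set $D=\frac12\pm\beta$ and $X=\frac12\mp\frac12$. This is the first training image.

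The second image does not depend on $\omega$. Its graph is the one above with $n=1$, the middle edges present and no rematching. On layers with $\pm k>0$, it has $D=\frac12\pm\beta$ and $X=\frac12\pm\frac14$.

*Step 2: the objectives differ.* First ignore the rematching. Certificates may be specified edge by edge, because averaging over parallel edges preserves (2.1). Use the value $p_k$ on edges from layer $k+1$ to layer $k$, the value $-p_k$ on their mirror images, and $p_0$ on edges from layer $1$ to layer $-1$. Use zero within a layer. On layer $k\ge1$, equation (2.1) becomes
$$h=D-\tfrac{\lambda y}2(p_{k-1}-p_k),$$
with $p_{2R}=0$, and with $p_0=0$ if the middle edges are absent. Put $\pi=1/\max\{1,2y\}$. The solutions are as follows, with $h-\frac12$ odd in the layer index.

| Image | $p_k$ | $h-\frac12$ for $1\le k\le R$ | $h-\frac12$ for $k>R$ |
|---|---|---|---|
| first, $\omega=1$ | $\min\{1,2-k/R\}$ | $0$ | $\beta(1-y)$ |
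| first, $\omega=0$ | $\pi\min\{k/R,2-k/R\}$ | $\beta\pi y$ | $\beta(1-\pi y)$ |
| second | $1-k/(2R)$ | $\beta(1-y/2)$ | $\beta(1-y/2)$ |

In each row, $0\le p_k\le1$, the solution is nondecreasing in $k$, and $p_k=1$ on every edge across which it jumps. Thus (2.1) holds.

With probability tending to one as $n\to\infty$, at most a fraction $2\theta$ of the ports are marked. On each new edge, use the sign of the difference of $h$ as certificate. Then the tabulated $h$ solves the rematched problem with data changed by at most $\lambda/2$ per marked port. By Lemma 2.1, rematching moves the solution by at most $4\lambda\theta$ in $L^1(\nu)$. It therefore moves $\Psi$ by at most $2\lambda\theta=\beta/500$.

Expand the squared loss using the table. The terms quadratic in $\beta$ total at most $\beta^2/2\le\beta/500$. Uniformly in $y$, we obtain
$$
\Big|\Psi_1(y)-\tfrac3{64}+\tfrac\beta{16}\,y\Big|\le\tfrac\beta{250},\qquad \Big|\Psi_0(y)-\tfrac3{64}+\tfrac\beta{16}\min\{y,1-y\}\Big|\le\tfrac\beta{250},
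$$
where the subscript is $\omega$. Hence the two possible ranges of $\Psi(1)$ are more than $2\varepsilon$ apart. Also $\beta/64-\beta/125>\varepsilon$, so every $\varepsilon$-minimizer exceeds $3/4$ if $\omega=1$ and is below $3/4$ if $\omega=0$.

Either task thus identifies $\omega$ with probability at least $2/3-o(1)$. The two laws of the algorithm's transcript must have total variation distance at least $1/3-o(1)$.

*Step 3: a transcript independent of $\omega$.* Queries to the second image carry no information about $\omega$. For the first image, fix $Q$ and let $n\to\infty$. The probability of meeting a pixel by two different routes tends to zero, and drawing ports without replacement becomes drawing with replacement. Up to $o(1)$ in total variation, the algorithm explores the following random forest.

A freshly drawn pixel lies in a uniform layer. Following an unused port is a *regular move*, as prescribed by the original matchings, with probability $1-\theta$. Otherwise it is a *jump* to a uniform port of a new pixel in a uniform layer. The remaining port directions of each new pixel are in uniformly random order.

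Call a pixel *exposed* in either of two cases:

- it was freshly drawn or reached by a jump, and its layer satisfies $|k|>R/2$;
- it was reached by a regular move from an exposed pixel, and $|k|>R/4$.

All other pixels are *hidden*. Consider a modified oracle that reveals the layer and port directions of each exposed pixel. For a hidden pixel, it reveals neither and reports $D=X=\frac12$.

The modified transcript has the same law for both values of $\omega$. Indeed, regular moves from exposed pixels never use the middle edges. A step from a hidden pixel leads to an exposed one exactly when it is a jump to $|k|>R/2$. This has probability $3\theta/4$, independently of the hidden layer and port directions.

The algorithm receives the same data from both oracles unless some hidden pixel in the modified run has $|k|>R$. It remains to bound the probability of that event.

*Step 4: hidden pixels rarely travel far.* The hidden pixels form subtrees whose roots have $|k|\le R/2$. Condition on the algorithm's coins and on the whole modified transcript. For a step within a hidden subtree, this conditioning says only that it was not a jump to $|k|>R/2$. Therefore such steps are independently jumps to $|k|\le R/2$, each with probability at least $\theta/4$. The remaining port directions at each hidden pixel are still in uniform order.

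If a hidden pixel has $|k|>R$, then for some $t\le Q$ its last $t$ steps were regular and changed $|k|$ by at least $R/2$. Along regular moves, $|k|$ is obtained by reflection at the two ends from a walk with increments $d_i=\pm1$. Reflection does not increase displacement. Two of the three unused ports continue the current direction, so $d_i=d_{i-1}$ with conditional probability $2/3$. Now
$$\sum_{i=1}^td_i=\sum_{i=2}^t\big(\tfrac32d_i-\tfrac12d_{i-1}\big)+\tfrac32d_1-\tfrac12d_t .$$
The sum on the right is a martingale with increments bounded by 2, and the other terms total at most 2 in absolute value. Since $R/2-2\ge R/4$, Azuma's inequality bounds the probability of the required displacement by $2e^{-R^2/(128t)}$.

For a given pixel and a given $t$, the event thus has probability at most
$$2\exp\Big(-\frac{t}{8000R}-\frac{R^2}{128t}\Big)\le2e^{-\sqrt R/510}.$$
A union bound over pixels, values of $t$ and both values of $\omega$ bounds the total variation distance by $4Q^2e^{-\sqrt R/510}+o(1)$. Step 2 forces $Q\ge\frac14e^{\sqrt R/1020}$. Finally, $R\ge\lambda/(600\varepsilon)$. ∎

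### 4.4 Discussion

The hard instance explains the square root. A path of $R\asymp\lambda/\varepsilon$ layers can affect the risk by $\varepsilon$. The reconstruction tolerates a fraction of order $1/R$ of decoy edges. A random walk travels about $\sqrt R$ layers between decoys, so crossing the path takes about $\sqrt R$ consecutive successes.

The nonlinearity is essential. With the quadratic regularizer $\frac\lambda2\sum_{\{v,w\}}\nu_vP_{vw}(x_v-x_w)^2$, the reconstruction is $(I+\lambda(I-P))^{-1}D$. Its entries are means of $D$ at the end of a walk of expected length $\lambda$. Two independent walks give an unbiased estimate of the squared loss. The expected cost is then $O(\lambda\varepsilon^{-2})$ on every graph.

## 5 Extensions

### 5.1 Derivative-free optimization in many hyperparameters

For large $d$, the outer iteration of [5] can replace the grid search. Let $\Psi_\eta(y)=\mathbb E\Psi(y+\eta U)$, where $U\sim\mathcal N(0,I_d)$.

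**Corollary 5.1 (Smoothed stationarity).** Let Assumptions 1 and 2 hold on $\mathcal Y=\mathbb R^d$. Let $\eta,\varepsilon\in(0,1]$ and $\kappa=4\lambda/(\eta\varepsilon)$. A random $Y$ with $\mathbb E\|\nabla\Psi_\eta(Y)\|^2\le\varepsilon^2$ can be found with $d^{3/2}\exp(O(\sqrt\kappa\log^{9/2}\kappa))$ queries.

*Proof.* Let $\widehat\Psi(y)\in[0,1]$ be the one-pixel estimate from Theorem 4.2, with bias at most $\eta\varepsilon/4$. Average $\lceil16d/(\eta\varepsilon)^2\rceil$ independent copies of $\widehat\Psi(y+\eta U)U/\eta$. The variance is at most $\varepsilon^2/16$. The bias relative to $\nabla\Psi_\eta(y)$ is at most $\varepsilon/4$, because $\mathbb E|e^\top U|\le1$ for unit vectors $e$. Hence the mean-square error is at most $\varepsilon^2/8$.

We have $0\le\Psi_\eta\le1$, and $\nabla\Psi_\eta$ is $\lambda\sqrt d/\eta$-Lipschitz. By [5, Theorem 3.1], $N$ gradient steps of size $\gamma=\eta/(4\lambda\sqrt d)$ with this error give an average expected squared gradient norm of at most $2/(\gamma N)+\varepsilon^2/2$. Take $N=\lceil4/(\gamma\varepsilon^2)\rceil$ and return a uniformly chosen iterate. ∎

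### 5.2 Bipartite matching

**Corollary 5.2.** Consider a bipartite graph with $n$ vertices and degree at most $\Delta\ge1$. Suppose that queries provide uniform vertices, their sides and their adjacency lists. For $\varepsilon\in(0,1/2]$, the maximum matching size can be estimated within $\varepsilon n$, with probability at least $2/3$, using
$$\exp\big(O(\sqrt{\Delta/\varepsilon}\,\log^3(\Delta/\varepsilon))\big)$$
queries.

*Proof.* Let the sides be $A$ and $B$. By threshold rounding and König's theorem, the matching size is the minimum over $u\in[0,1]^V$ of
$$\sum_{v\in A}(1-u_v)+\sum_{w\in B}u_w+\sum_{\substack{v\in A,\ w\in B\\ v\sim w}}(u_v-u_w)_+ .$$
Take $\nu$ uniform and $P_{vw}=1/\Delta$ on edges, with the remaining probability on loops. Since $t_+=(|t|+t)/2$, this function divided by $n\Delta$ has the form (2.2), up to an additive constant.

Use $\delta=\min\{\delta_0,\varepsilon/(60\Delta)\}$. By Theorem 3.2 and Markov's inequality, the displayed function at $\tilde u^K$ exceeds its minimum by at most $\varepsilon n/2$ with probability at least $5/6$. Sampling $O(\Delta^2/\varepsilon^2)$ vertices and their incident edges estimates that value within $\varepsilon n/2$ with probability at least $5/6$. As in Theorem 4.2, each required entry costs at most $(\delta^{-20}+1)^{(K+1)T}$ queries, up to a constant factor. ∎

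## 6 Conclusion

For graph TV denoising, the cost of bilevel learning can be bounded independently of the image size. For evaluation, and for learning a fixed number of hyperparameters under Assumption 2, the logarithm of the optimal query count is $\sqrt{\lambda/\varepsilon}$ up to logarithmic factors. A solver attains it by using few sequential Laplacian systems.

The results have several limits. They cover denoising, and the proofs do not apply to general forward operators. The lower bound uses large worst-case graphs and no noise model, so special graph families or noise distributions may be easier. A factor $\log^{9/2}(\lambda/\varepsilon)$ remains between the two exponents. Finally, the recursive Monte Carlo implementation establishes a complexity bound and is not intended as a practical method.

## Appendix A: Omitted proofs

### A.1 Proof of Lemma 2.1

First let $\alpha=\alpha'$. Denote the solutions by $z,z'$ and their certificates by $p,p'$, and put $\zeta=\operatorname{sgn}(z-z')$. If $\zeta_v>\zeta_w$, then $z_v-z_w>z_v'-z_w'$, so $p_{vw}\ge p'_{vw}$. Hence $\langle\operatorname{div}_\alpha(p-p'),\zeta\rangle\ge0$, and (2.1) gives
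$$\|z-z'\|_1\le\langle D-D',\zeta\rangle\le\|D-D'\|_1 .$$
In general, (2.1) shows that $h(\alpha,D)=h(\alpha',D+\operatorname{div}_{\alpha'-\alpha}p)$. Every entry of $\operatorname{div}_{\alpha'-\alpha}p$ is bounded by $\max|\alpha-\alpha'|$, so the first case applies. ∎

### A.2 Proof of Lemma 3.1

Condition on the history before step 1 of Algorithm 1 at index $k$. Write $E=E_{\sigma^k}$ and $u^*=u^k$, and define
$$\mathcal V(u,\bar u)=E(u)-E(u^*)+\tfrac\mu2\|\bar u-u^*\|_H^2 .$$

Consider first an exact step of (2.5), with $g=\mathcal G(\xi)$ and result $(u^+,\bar u^+)$. Smoothness gives $E(u^+)\le E(\xi)-\frac c2\|g\|_H^2$. Expand $\|\bar u^+-u^*\|_H^2$, using $q^2/\mu=c$, the identity $q(\bar u-\xi)=\xi-u$, and convexity of the squared norm. The terms in $\|g\|_H^2$ cancel, leaving
$$
\begin{aligned}
\mathcal V^+\le{}&(1-q)\Big(E(\xi)+\langle g,u-\xi\rangle_H-E(u^*)+\tfrac\mu2\|\bar u-u^*\|_H^2\Big)\\
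&+q\Big(E(\xi)+\langle g,u^*-\xi\rangle_H+\tfrac\mu2\|\xi-u^*\|_H^2-E(u^*)\Big).
\end{aligned}
$$
Convexity bounds the first bracket by $\mathcal V$, and strong convexity makes the second nonpositive. Thus $\mathcal V^+\le(1-q)\mathcal V$.

Since $\|\mathcal G\|_H^2\le(2/c)(E-E(u^*))$, the function $\sqrt{E-E(u^*)}$ is $(2c)^{-1/2}$-Lipschitz for $\|\cdot\|_H$. An error $e$ in $g$ moves $u^+$ by $ce$ and $\bar u^+$ by $qe/\mu$, up to sign. It therefore changes $\sqrt{\mathcal V^+}$ by at most $\sqrt c\,\|e\|_H\le\sqrt{3/\delta}\,\|e\|_2$.

Both $u$ and $\bar u$ lie within $H$-distance $\sqrt{2\mathcal V/\mu}$ of $u^*$. By (2.4), $\|\xi\|_2\le1+\sqrt{48\mathcal V/\delta}$. Let $A_t=(\mathbb E\mathcal V)^{1/2}$ after $t$ steps. Assumption 3 and Minkowski's inequality give
$$A_{t+1}\le\Big(1-\frac q2\Big)A_t+\sqrt{\frac3\delta}\,\delta^5\Big(2+\sqrt{\frac{48}\delta}\,A_t\Big)\le\Big(1-\frac q4\Big)A_t+4\delta^{9/2}.$$
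Also $A_0^2\le72/\delta$. The choice of $T$ yields
$$A_T\le\delta^5\sqrt{72/\delta}+384\delta^4\le385\delta^4.$$
Thus the final iterate satisfies $\mathbb E\|u-u^*\|_1\le\sqrt{48/\delta}\,A_T\le\delta^3$ for $\delta\le\delta_0$. Clipping does not increase this error. ∎

## References

1. A. Andoni, R. Krauthgamer, Y. Pogrow. On solving linear systems in sublinear time. *ITCS*, 2019.
2. A. Beck, M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. *IEEE Trans. Image Process.* 18, 2009.
3. C. Beck, A. Jentzen, K. Kleinberg, T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
4. S. Behnezhad, M. Roghani, A. Rubinstein. Local computation algorithms for maximum matching: new lower bounds. *FOCS*, 2023.
5. N. K. Chada, M. S. Salehi, M. Staudigl, S. Weissmann. Multilevel Monte Carlo for zeroth-order stochastic bilevel optimization with inexact lower level solves. arXiv preprint, October 2026.
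6. A. Chambolle, J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. *Int. J. Comput. Vis.* 84, 2009.
7. A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vis.* 40, 2011.
8. S. Chatterjee, D. Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.
9. P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.
10. M. D'Elia, J. C. De los Reyes, A. Miniguano-Trujillo. Bilevel parameter learning for nonlocal image denoising models. *J. Math. Imaging Vis.* 63, 2021.
11. G. Forsythe, R. Leibler. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4, 1950.
12. Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.* 55, 1997.
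13. G. Gilboa, S. Osher. Nonlocal operators with applications to image processing. *Multiscale Model. Simul.* 7, 2008.
14. D. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48, 2001.
15. T. Kathuria, Y. P. Liu, A. Sidford. Unit capacity maxflow in almost $O(m^{4/3})$ time. *FOCS*, 2020.
16. K. Kunisch, T. Pock. A bilevel optimization approach for parameter learning in variational models. *SIAM J. Imaging Sci.* 6, 2013.
17. Y. T. Lee, S. Rao, N. Srivastava. A new approach to computing maximum flows using electrical flows. *STOC*, 2013.
18. A. Mądry. Navigating central path with electrical flows: from flows to matchings, and back. *FOCS*, 2013.
19. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
20. H. N. Nguyen, K. Onak. Constant-time approximation algorithms via local improvements. *FOCS*, 2008.
21. M. Parnas, D. Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.* 381, 2007.
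22. B. Şen, Y. Hu, D. Kuhn. Multistage conditional compositional optimization. arXiv:2604.14075.
23. C. Vogel, M. Oman. Iterative methods for total variation denoising. *SIAM J. Sci. Comput.* 17, 1996.
24. Y. Yoshida, M. Yamamoto, H. Ito. Improved constant-time approximation algorithms for maximum matchings and other optimization problems. *SIAM J. Comput.* 41, 2012.
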